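# A Deterministic Almost Quadratic Algorithm for the Assignment and Transportation Problems with Real Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every fixed δ > 0 we give a deterministic algorithm that solves the Hitchcock transportation problem on n nodes in O(n^{2+δ}) arithmetic operations in the worst case. The weights, supplies and demands may all be arbitrary real numbers, and the algorithm is strongly polynomial. The bound covers the assignment problem, and for square dense problems it is within a factor n^δ of the size of the input. The best published bounds known to us that do not depend on the data are cubic. The algorithm replaces large sets of links by hubs whose costs are determined by medians, so that no small set of links can invalidate a hub.

## 1. Introduction

Bertsekas [1] solved the N×N assignment problem with integer weights in [0,R] in O(N³ + RN²) operations, and stated the bound O(N³) for a combination of his method with the Hungarian method [3]. In [2] he extended the method to the Hitchcock problem

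$$\max \sum a_{ij}x_{ij}\quad\text{subject to}\quad \sum_j x_{ij}=\alpha_i,\quad \sum_i x_{ij}=\beta_j,\quad x\ge0, \tag{1}$$

with finite termination for integer data.

Bounds that depend on the size of the numbers have since improved greatly. Scaling gives O(N^{2.5} log(NR)) for assignment [4]. For polynomially bounded integers, minimum cost flow can be solved in almost linear time [5], also deterministically [6], and in nearly linear expected time [7].

Bounds that do not depend on the numbers have stayed cubic on dense problems. They are O(N³) for assignment [8] and O(n³ log n) for transportation on n nodes. The latter is due to Orlin [10], following Tardos [9]; see also [11]. For the special case of shortest paths with real lengths there is a randomized almost linear algorithm [12]. We know of no published O(n^{3−δ}) bound for assignment or transportation with real data. We prove the following.

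**Theorem.** *Fix δ > 0. Consider problem (1) with n sources and sinks in all, any set of links, real weights, and positive real supplies and demands. A deterministic algorithm finds optimal primal and dual solutions, or detects infeasibility, in O(n^{2+δ}) operations. On rational data all intermediate numbers have polynomial length.*

An operation is an addition, subtraction or comparison of reals, a multiplication or division of a real by an O(log n)-bit integer, or an operation on O(log n)-bit words. We round only quotients of polynomial size, which is done by bisection.

Section 3 treats real supplies with small integer costs. It combines Orlin's contraction of arcs of large flow [10] with the interior point method of [5], [13]. Contraction inside that method was used in [13] to maintain strong components.

Sections 4 and 5 reduce real costs to this case. As in [9], we solve rounded problems and discard links of large slack. Where the remaining links form an expander, the optimal prices of most nodes can be predicted by medians, and most links can be replaced by a hub. A prediction fails only when many links or many nodes drop out, and this bounds the number of failures without any random choice. Keeping a partition into expanders under deletions, and charging each cut to its smaller side, is a standard device in dynamic graph algorithms; see for example [18].

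The result has limits. It does not improve on [10] for problems with O(n) links, or on [7] for small integer data when randomization is allowed. It does not cover capacities on the links. The subroutines it uses have large overheads, and we make no claim about practical speed.

## 2. Formulation and Known Results

In a directed graph with costs c, a *flow for b* is a vector x ≥ 0 with net inflow b_v at each node v. The *slack* of an arc e = (u,v) under a potential y is

$$s_e(y)=c_e+y_u-y_v .$$

An arc is *tight* if its slack is zero. A potential is *feasible* if no slack is negative, and *optimal* if it maximizes bᵀy among feasible potentials. Equivalently, it is feasible and its tight arcs carry a flow for b.

In (1) we direct links from sources to sinks and put c = −a, b_i = −α_i and b_j = β_j. We may assume that b sums to zero. We give missing links the cost 2n(1 + max|a_{ij}|). An optimal flow then uses such a link only if the original problem is infeasible.

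We use three deterministic results. They concern graphs of size m whose numerical data have O(log m) bits, and κ denotes a sufficiently large factor m^{o(1)}.

**(A)** Minimum cost flows, negative cycles and shortest path distances can be computed in time κm [6].

**(B)** Let the arcs have positive undirected lengths and signed gradients. A *copy forest* is a forest mapped into the graph, nodes to nodes and edges to arcs, so that each node and each arc has at most κ copies. Suppose lengths and gradients are changed one arc at a time. After time κm, and in amortized time κ per change, one can maintain explicitly:

- (i) a copy forest in which any two nodes have copies joined by a path of length at most κ times their undirected distance;
- (ii) a copy forest and a circulation, represented by at most κ forest paths and arcs, whose ratio of gradient to length is at most 1/κ times the least ratio of any circulation.

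Lengths in (ii) are summed over the representation. Part (ii) is the data structure of [13, Section 3]. Part (i) is the dynamic neighborhood cover with low diameter trees of [13, Sections 4 and 6], run for every radius that is a power of two. Both build on [14].

**(C)** A multigraph with node weights μ has *expansion D* if every node set X has at least D·min{μ(X), μ(X̄)} edges leaving it. In time κm one can find a partition (X, X̄), with X̄ possibly empty, that cuts at most κD·min{μ(X), μ(X̄)} edges and has one of two properties. Either both sides have at least a third of the weight, or X has at least half of the weight and induces a graph of expansion D [15].

## 3. The Algorithm for Small Integer Costs

**Proposition 1.** *Fix δ > 0. Let a graph have at most m nodes and arcs, integer costs of magnitude at most C = m^{O(1)}, no negative cycle, and a node o joined in both directions to every other node. For any real b with sum zero, the greatest optimal potential with y_o = 0 can be found deterministically in O(m^{1+δ}) operations.*

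We may assume that m is large and C ≥ m. All potentials in this section have y_o = 0. Feasible potentials then satisfy |y_v| ≤ C, and the optimal ones form a polytope with integer vertices. Put

$$q=\lceil 2/\delta\rceil,\quad \Lambda=(2\kappa)^{q+1},\quad \eta=\frac1{\kappa\Lambda\log m},\quad U=m^3,\quad \xi=\frac1{32mC},\quad \sigma=\frac1{16m^3U},$$

$$\phi(x)=\ln(U/x)+\xi/x,\qquad l(x)=-\phi'(x).$$

Some arcs are declared *free*. Their flows are no longer recorded and may have either sign. The connected components of the free arcs are *blocks*. Each block has a representative node, and o represents its own block.

A free arc has length σ and gradient c_e. Any other arc has a flow x_e ∈ (0,U], a stored length l̄_e with

$$|l(x_e)-\bar l_e|\le \frac{\eta}{2\kappa}\,\bar l_e, \tag{2}$$

and gradient c_e − l̄_e. Recomputing l̄_e is called a *refresh*. An arc whose recorded flow is at least U/2 at a refresh becomes free.

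**Step 0 (Initialization).** For each arc (u,v) send ξ units around o → u → v → o. Perform Step 1 and go to Step 2.

**Step 1 (Centering).** While the circulation of (B)(ii) has ratio at most −η/κ, add a small multiple of it to x.

**Step 2 (A phase).** If b(B) = 0 for every block B, stop. Otherwise set

$$\lambda\leftarrow\max\{2\lambda,\ \xi/\max_B|b(B)|\},$$

where λ is initially zero. Call B *active* if λ|b(B)| ≥ ξ. For each block not containing o, round λb(B) toward zero to a multiple of ξ and place this demand at its representative. Balance at o, and call the resulting vector d.

During one unit of time, add to x continuously a signed flow f with net inflows d. Whenever a refresh occurs, suspend time, perform Step 1, and repair f. Then repeat Step 2.

The rounding gives

$$\sum_B|d(B)-\lambda b(B)|\le 1/(16C), \tag{3}$$

and this remains true as blocks merge. The only real numbers stored are the sums b(B), kept in a heap by magnitude, and 1/λ.

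**Maintaining f.** Let T(d′) be the least total length of a signed flow with net inflows d′. If d′ has k nonzero entries, we route it as follows. In the forest of (B)(i), the copies of its k nodes span O(κk) edge-disjoint paths, which dynamic tree operations extract. Identify copies of the same node and solve the resulting problem by (A). This takes time km^{o(1)} and gives length at most κT(d′).

We keep f = f₀ + ⋯ + f_q, each layer being a set of such paths. At the start of a phase f₀ routes d and the other layers are empty. When a forest edge is deleted or changes length, we remove it from every layer, splitting the path that contains it.

Put u_i = ⌈m^{1/q}⌉^{q−i}. To repair f, take the least i for which the number of such forest changes in this phase has passed a multiple of u_i since the last repair. Empty the layers i,…,q and route the missing demand in layer i.

For i ≥ 1 the missing demand has O(u_{i−1}) nonzero entries, and for i = 0 it has at most u₀. Repairs therefore cost m^{1/q+o(1)} per forest change, amortized. Let ‖·‖ denote length summed over paths. A new layer satisfies ‖f_i‖ ≤ κ(T(d) + Σ_{j<i}‖f_j‖). Hence

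$$\|f\|\le\Lambda W, \tag{4}$$

where W is the largest value of T(d) at a moment of the phase when centering is complete.

**Maintaining (2).** Let ρ = η/(200qκ²). Each centering step has length between ρ/2 and ρ. A path of f is written into its forest when the flow accumulated on it has length between ρ/2 and ρ, and also when the path is split or discarded.

Dynamic trees record, for each copy of an arc, its net flow and the length of the absolute flow added since the last refresh. Deleted copies and single arcs contribute to one more such record, kept at the arc. An arc is refreshed when one of its records reaches ρ.

The total movement of an arc that is not reflected in l̄_e is then at most 20qκρ. Since |l′| ≤ 2l², this gives (2). Each centering step, timed write and refresh is paid for by Ω(ρ) units of movement. Lengths, step sizes and times can all be rounded to O(log m) bits.

**Proof of Proposition 1.** After phase j the net inflow of a block is at most mU in magnitude, so (3) gives λ|b(B)| ≤ mU + j. As long as j ≤ m², a block can therefore be active in only O(log m) phases. There are at most 2m blocks in all, and each phase has an active one. Thus the number of phases, and the total support of their vectors d, are O(m log m). Also ‖d‖₁ ≤ 8m²U.

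Fix any integer optimal potential y\*, with slacks s\*, and define

$$\Phi=\sum_{e\text{ not free}}\big(s^*_ex_e+\phi(x_e)\big).$$

All terms are nonnegative, and initially Φ = O(m log m). Consider the run up to any moment before which every freed arc is tight for y\*.

When centering is complete, no circulation has ratio below −η. By duality there is a potential whose slack is within ηl̄_e of l̄_e on arcs that are not free, and within ησ of zero on free arcs. On each block replace this potential by the translate of y\* that agrees with it at the representative. Slacks change by at most 2mησ. We obtain a feasible potential y, tight on the free arcs, with

$$|s_e(y)-l(x_e)|\le3\eta\, l(x_e)\quad\text{on all other arcs.} \tag{5}$$

Write s = s(y) and g = bᵀ(y\* − y) ≥ 0. Since y − y\* is constant on blocks, (3) gives

$$|(y^*-y)^Td-\lambda g|\le 1/8. \tag{6}$$

The same holds, with the present y and g, for the pair (d,λ) of any earlier phase.

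Let A be the total length of the centering steps, and let J = ∫‖f‖dt. By (2), a centering step lowers Φ by at least η/(2κ) times its length. While time runs, (5) and (6) give

$$d\Phi/dt\le(s^*-s)^Tf+4\eta\|f\|\le1+4\eta\|f\|.$$

So over any part of the run,

$$\Delta\Phi\le-\frac{\eta}{2\kappa}\Delta A+4\eta\,\Delta J+\Delta t. \tag{7}$$

We next bound W. If λ was not obtained by doubling, then ‖d‖₁ ≤ 2mξ, and routing through o gives W ≤ 1.

Otherwise let x\* be an optimal flow, so that g = sᵀx\*. On the arcs that are not free, λx\* has length at most 2λg and total value at most 2Uλg. Moving the remaining demand to the representatives over free arcs costs at most mσ(‖d‖₁ + 4Uλg) ≤ 1/2 + λg. Sending the rounding errors (3) to o costs at most 1/2. Thus

$$T(d)\le3\lambda g+1. \tag{8}$$

Let x⁰ be the flow at the start of the preceding phase, whose multiplier was λ/2. By (6),

$$\lambda g/2-1\le(s-s^*)^T(x-x^0).$$

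Free arcs contribute nothing to the right side. On any other arc, convexity of φ and (5) give

$$s_e(x_e-x^0_e)\le\phi(x_e^0)-\phi(x_e)+3\eta\,|\phi(x_e^0)-\phi(x_e)|.$$

Hence λg/2 − 1 ≤ Φ(x⁰) − Φ(x) + 4η(ΔA + ΔJ). Using (7) to pass to the end of the present phase, and then (8), we get

$$W\le-6\,\Delta\Phi+O\big(1+\eta\,\Delta A+\eta\,\Delta J\big),$$

where Δ refers to the preceding and present phases together. With a suitable constant, (7) makes the right side at least 1. The inequality therefore holds for every phase after the first. Summing it and using (4),

$$J=O\big(\Lambda(m\log m+\eta A+\eta J)\big).$$

On the other hand, (7) and Φ ≥ 0 give ηA = O(κ(m log m + ηJ)). By the choice of η, these two bounds imply

$$\eta J=O(m),\qquad A+J=m^{1+o(1)},\qquad \Phi=O(m\log m).$$

The last bound keeps all lengths polynomial. It also shows that the next arc to be freed has s\*_e ≤ 3Φ/U < 1, so that arc is tight. By induction the bounds hold throughout, and the running time is m^{1+1/q+o(1)}.

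Since y\* was an arbitrary integer optimum, free arcs are tight for every optimal potential. At termination every block has zero demand, so every feasible potential that is tight on the free arcs is optimal. The greatest one is given by the distances from o after adding the reversals of the free arcs, with negated costs. It is found by (A). Q.E.D.

## 4. Networks with Hubs

We return to (1) on a complete bipartite graph with node set V. Fix o ∈ V and put

$$\hat b=b+\zeta(\mathbf 1_V-n\mathbf 1_o).$$

Here ζ > 0 is so small that b̂(X) has the sign of b(X) whenever b(X) ≠ 0. Then b̂(X) ≠ 0 for every nonempty proper subset X of V.

Whether a set of arcs carries a flow depends only on these signs. Consequently the potential of Proposition 1 is optimal for b̂, and the value of ζ is never needed.

Let y\* be optimal for b̂ in the complete bipartite graph. Its tight links connect V, so y\* is unique up to a constant. We write γ for slacks under y\*, and

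$$\|y\|=\max_V y-\min_V y .$$

A *network* consists of a set E of links and some *hubs*. A hub h is an extra node of zero demand. It has a set of *members* in V, including a source, and different hubs have disjoint member sets. Each member v has a real *offset* z_v and one *spoke*. For a source i the spoke is i → h, of cost −z_i. For a sink j it is h → j, of cost z_j.

A potential on V is extended to h by y_h = min(y_i − z_i), the minimum being over its member sources. Replacing y by y′ then changes any slack by at most ‖y − y′‖. We write γ_v for the slack of the spoke of v under y\*.

The *error* err(y) is the least ε ≥ 0 such that all slacks in the network are at least −ε and the arcs of slack at most ε carry a flow for b̂. It is infinite if there is no such ε.

We compute the error by bisection over the slacks. To test a set of arcs, give them cost 0, add arcs of cost 1 to and from o, and apply Proposition 1. By the next proposition, the set carries a flow exactly when the resulting potential is constant on V.

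**Proposition 2.** *In any network, or any subgraph of one, ‖y − y′‖ ≤ 2n(err(y) + err(y′)). This holds for arbitrary values of the potentials at the hubs.*

**Proof.** Otherwise the at most 2n sorted values of y − y′ have a gap larger than err(y) + err(y′) that separates two nodes of V. Let X be the set of nodes above the gap. Arcs leaving X have y-slack above err(y), so b̂(X) ≥ 0. Arcs entering X have y′-slack above err(y′), so b̂(X) ≤ 0. This contradicts b̂(X) ≠ 0. Q.E.D.

We work on a network with a pair (y,ε). To *offer* y′ means to replace the pair by (y′, 4n·err(y′)) if this lowers ε.

A *halving step* puts β = ε/(56n²), keeps the arcs with |s_e(y)| ≤ 2ε, and gives them costs ⌈s_e(y)/β⌉ + 1. If there is no negative cycle, it adds sufficiently expensive arcs to and from o, computes ỹ by Proposition 1, and offers y + βỹ.

**Proposition 3.** *Suppose err(y\*) ≤ τ, and initially ‖y − y\*‖ ≤ ε. Then:*

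*(a) at all times ‖y − y\*‖ ≤ max{ε, 4nτ};*

*(b) after y′ is offered, ε ≤ 4n(‖y′ − y\*‖ + τ);*

*(c) if ε ≥ 56n²τ, a halving step at least halves ε.*

**Proof.** Part (a) follows from Proposition 2. Part (b) follows from err(y′) ≤ τ + ‖y′ − y\*‖.

In (c) we have τ ≤ β. The kept arcs include all arcs with |γ| ≤ τ, so they carry a flow. All slacks under y\* are at least −β, so the rounded costs have no negative cycle. On the kept arcs, y + βỹ has error at most 2β and y\* has error at most β. Their distance is thus at most 6nβ, and (b) gives a new value of ε at most 28n²β. Q.E.D.

The next result predicts a potential from differences, some of which may be arbitrarily wrong. From now on κ = n^{o(1)} is taken large enough for all its uses.

**Proposition 4.** *Fix δ > 0. Let a multigraph have m ≤ n² edges, positive integer node weights of total μ ≤ n, and expansion D, a positive integer of size O(n). Let each oriented edge have a real label. In O((m + Dμ)n^δ) operations one can compute, deterministically, node values p with the following property.*

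*Let p\* and τ ≥ 0 be arbitrary, and suppose that all but x of the edges (u,v) have labels within τ of p\*_v − p\*_u. Then p\* − p is within n^{O(1)}τ of a constant outside a node set of weight at most κx/D.*

**Proof.** Take a large constant q and k = ⌈(Dμ)^{1/q}⌉. Distribute the points of the cube {1,…,k}^q among the nodes so that node v owns between Dμ_v and 2^q Dμ_v points. Join two points if they differ in exactly one coordinate.

We first assign to each cube edge a walk between the owners of its ends. By expansion and the flow-cut theorem of [16], these demands can be routed fractionally with congestion Γ = O(k log n). Route them one at a time as in [17]. An edge used t times has length (1 + β)^t, where β = 1/(8κΓ). We use (B)(i), with lengths rounded to powers of two.

Each walk raises the sum of the lengths by at most 4βκ times the final distance between its ends. The total rise is therefore at most 4βκΓ = 1/2 times the final sum. So the final sum is at most 2m, and each edge is used kn^{o(1)} times.

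Label each cube edge by the signed sum of the labels along its walk. All but a fraction xn^{o(1)}/k^q of the cube edges now have labels accurate to τ₀ = n^{O(1)}τ.

We compute values on subcubes by induction on the dimension, each up to an additive constant. A subcube consists of k smaller ones, any two of which are joined by a perfect matching. For each pair, take the median of the relative shifts proposed by the matching edges. Then choose the k shifts to minimize the sum of absolute deviations from these medians. This is the dual of a unit capacity circulation problem, and successive shortest paths solve it in k^{O(1)} operations.

Suppose smaller cube a is accurate to τ′ ≥ τ₀ outside a fraction f_a of its points, and a fraction f_{ab} of the matching between a and b is inaccurate. The median for a and b is accurate to 3τ′ unless f_a + f_b + f_{ab} ≥ 1/2. So the number of inaccurate medians is

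$$F\le2\sum_{a<b}(f_a+f_b+f_{ab}).$$

Sort the errors of the chosen shifts, and consider a gap larger than 3τ′ with t ≤ k/2 shifts on one side. Narrowing the gap improves every accurate pair across it. By optimality at least half of the t(k − t) crossing pairs are inaccurate, so t ≤ 4F/k. Hence all but 8F/k of the errors lie in an interval of length 3kτ′.

The tolerance thus grows by a factor O(k). The new exceptional fraction is at most a constant times the sum of the averages of the f_a and the f_{ab}. After q stages the tolerance is n^{O(1)}τ, and there are xn^{o(1)} exceptional points.

Finally let p_v be the median over the points owned by v. It is inaccurate only if at least half of those points are exceptional, which gives the bound on the weight. The work is (m + Dμ)k^{O(1)}n^{o(1)}, as required for large q. Q.E.D.

## 5. The Combined Algorithm

Fix a constant L, and put

$$r=\lceil n^{1/L}\rceil,\qquad w_\ell=r^{L-\ell}\ \ (0\le\ell\le L),\qquad w_{L+1}=0 .$$

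For a sufficiently large constant c₀ put

$$K_\ell=n^{c_0\ell},\qquad K=K_{L+1},\qquad P=56n^2K,\qquad Q=P^3 .$$

To *sharpen* a pair (y,ε) is to perform ⌈log₂Q⌉ halving steps.

The algorithm keeps partitions Π₀,…,Π_{L+1} of V into *cells*, each partition refining the next. The cells of Π₀ are single nodes. The other partitions initially have the single cell V.

A *call of level ℓ* receives a network and a pair (y,ε). The call of level 0 has all links, no hubs, and the pair (0, 4n·err(0)). It performs rounds until ε = 0. Every other call performs r rounds and returns its potential, returning early if ε becomes 0.

**A round of level ℓ.** Write w = w_{ℓ+1}.

**Step 0 (Opening).** Sharpen. Call a link of E or a spoke *live* if its slack is now at most 2ε.

**Step 1 (Groups).** For each hub, the members with live spokes form a *group*. Their offsets are called *inherited*. If a group meets two cells of Π_{ℓ+1}, abandon the round.

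Let v be another member of the hub. Suppose v lies in the same cell of Π_{ℓ+1} as the group and has at least 12w_ℓ live links to members of the hub. These links are the *base* of v. Add v to the group with the *fresh* offset

$$\operatorname{med}_{(v,j)}(z_j-c_{vj})\ \text{ if } v \text{ is a source},\qquad \operatorname{med}_{(i,v)}(z_i+c_{iv})\ \text{ if } v\text{ is a sink}. \tag{9}$$

The median is over the base and uses the old offsets. Nodes in no group are *loose* and get offset 0.

Contract each group to one node, whose weight is its size. Loose nodes have weight 1. Live links that do not become loops are *open*. Label an open link (i,j) by c_{ij} + z_i − z_j.

If ℓ = L, compute values p that fit the labels exactly on a spanning forest of the contracted graph. Offer the potential v ↦ z_v + p_{[v]}, where [v] is the contracted node containing v, and go to Step 5.

**Step 2 (Splitting).** Apply (C) recursively to the contracted graph in each cell of Π_{ℓ+1}, until every part has expansion 12w. The parts are the new cells. Split the cells of Π₁,…,Π_ℓ accordingly.

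**Step 3 (New hubs).** Each cell of Π_{ℓ+1} with at least two nodes of V becomes the member set of a new hub. Apply Proposition 4 to its contracted graph, and replace each z_v by z_v + p_{[v]}. Then simultaneously give each loose node of the cell a fresh offset by (9), with its live links inside the cell as base.

**Step 4 (Recursion).** If more than 24κwn log₂n live links join different cells of Π_{ℓ+1}, abandon the round. Otherwise form a network from the new hubs, these links, and the wn live links inside cells that have the largest *deficit* z_j − z_i − c_{ij} (all of them if there are fewer). Make a call of level ℓ+1 on this network with a copy of (y,ε), and offer its result.

**Step 5 (Closing).** Sharpen. *Accept* the round if the limits defined below hold at (y, 2ε). Otherwise *reject* it, and undo the changes that the recursive call made to the partitions.

A call never alters its own network; the offsets computed in a round are temporary.

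The limits refer to a potential y′ and a number θ. A node with an inherited offset is *fallen* if its spoke has y′-slack above K_ℓθ. A node with a fresh offset is fallen if more than a quarter of its base has y′-slack above θ. An open link is *spoiled* if its y′-slack is above θ or it has a fallen end. The *limits hold at (y′,θ)* if at most w nodes are fallen and at most w²/κ links are spoiled.

To describe what a network preserves, call a member *good* at θ if γ_v ≤ K_ℓθ. A network of level ℓ is *θ-faithful* if it has the following two properties.

(F1) Each hub has at least 4w_ℓ sources, every spoke has γ_v ≥ −K_ℓθ, and at most w_ℓ members in all are not good.

(F2) Every link of the complete bipartite graph with γ_e ≤ θ is in E or joins two good members of one hub.

Rerouting an optimal flow through the hubs shows that such a network has err(y\*) ≤ K_ℓθ. The network of level 0 is θ-faithful for every θ ≥ 0.

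**Proposition 5.** *Suppose a round is not abandoned, and ‖y − y\*‖ ≤ ε after Step 0. Suppose that for some θ ≤ ε/K its network is θ-faithful and the limits hold at (y\*,θ).*

*If ℓ < L, the new network is θ-faithful, and each of its members that is not fallen is good. If ℓ = L, the potential offered in Step 1 is within Kθ of y\*.*

**Proof.** Put Δ_v = y\*_v − z_v. Relative to a level σ and a tolerance τ, call v *aligned* if |Δ_v − σ| ≤ τ. Call a source *safe* if Δ_v ≥ σ − τ, and a sink safe if Δ_v ≤ σ + τ.

Rule (9) gives Δ_v = med(Δ_j + γ_{vj}) for a source and Δ_v = med(Δ_i − γ_{iv}) for a sink. Since links have γ ≥ 0, we have:

(∗) If fewer than a quarter of the neighbors in the base are unaligned, then v is safe. If in addition v is not fallen, it is aligned with tolerance τ + θ.

Good members have live spokes. They are aligned at the level y\*_h of their hub, with tolerance K_ℓθ. By (F1) and (∗), after Step 1 all nodes of a group are safe, and those not fallen are aligned, with tolerance 2K_ℓθ. Each group has at least 3w_ℓ sources.

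Let p\* equal y\*_h on a group and y\*_v on a loose node. The label of an open link that is not spoiled is accurate to 5K_ℓθ.

If ℓ = L, nothing is fallen or spoiled. The contracted graph is connected by (F2), because the tight links connect V. The claim follows by summing along the spanning tree.

Let ℓ < L. By Proposition 4, each cell has a level σ such that p\* − p is within n^{O(1)}K_ℓθ of σ, outside a set of total weight at most w over all cells. No group belongs to this set, since each weighs more than w. So after the shift in Step 3, all nodes in groups are safe, and those not fallen are aligned. At most 2w nodes in all are unaligned.

A loose member has a base of at least 12w links, by expansion, so (∗) applies to it. Thus every member is safe, and every member that is not fallen is aligned.

A new hub contains a group, or else a loose sink with 12w neighbors. So it has at least 4w sources, and one of them is not fallen. Its value under y\* is therefore within the tolerance of σ. Hence, for some τ = n^{O(1)}K_ℓθ with τ ≥ θ, all new spokes have slack at least −τ, and those of nodes that are not fallen have slack at most τ. We choose c₀ so that 4τ ≤ K_{ℓ+1}θ. This proves (F1) and the assertion about good members.

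For (F2), let e = (i,j) have γ_e ≤ θ. If its ends were good members of one hub, they lie in one group and are not fallen, so they are good members of one new hub. Otherwise e is in E and is live. If it joins different cells, it is kept.

Inside a cell, the deficit of a link equals γ_i + γ_j − γ_e, in terms of the new spokes. It exceeds 2τ only if an end is fallen, and there are at most wn such links. So if e is not kept, then γ_i + γ_j ≤ 2τ + θ. Both spokes then have slack at most 4τ, and both ends are good. Q.E.D.

## 6. Computational Complexity

We denote by ε_o and ε_c the values of ε at the opening of a round (after Step 0) and at its end.

Fix any initial sequence of rounds of level 0 that ends with ε > 0, and regard it as a call. The *history* consists of these rounds and, recursively, of all rounds in the calls made by accepted rounds of the history. We order the history by opening time. Changes made by other calls are undone, so along the history the partitions change only by its own executions of Step 2.

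Consider a call with initial value ε₀ and final value ε_f > 0. It is *sound* if initially ‖y − y\*‖ ≤ ε₀, and its network is θ-faithful for all θ ∈ [ε_f/P, ε₀/K]. By Proposition 3, in a sound call we always have ‖y − y\*‖ ≤ ε, and sharpening divides ε by at least Q. In particular:

$$\text{arcs of the network with }\gamma\le\epsilon_o\text{ are live, and live arcs have }\gamma\le3\epsilon_o. \tag{10}$$

**Proposition 6.** *Every call in the history is sound. A call made by an accepted round of the history ends with ε_f ≥ P²ε_c, where ε_c belongs to that round. No round of level L in the history is accepted.*

**Proof.** The call of level 0 is sound by Proposition 2. Consider an accepted round of a sound call. Its limits hold at (y, 2ε_c), and hence at (y\*,θ) for all θ ≥ 3ε_c. So Proposition 5 applies for all θ ∈ [3ε_c, ε_o/K].

Let y′ be the potential offered just before Step 5. Proposition 3(b) and the sharpening give

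$$Q\epsilon_c\le4n(\|y'-y^*\|+\epsilon_c),$$

so ‖y′ − y\*‖ ≥ P²ε_c. For ℓ = L this contradicts Proposition 5.

For ℓ < L, Proposition 3(a) applied in the new network gives ‖y′ − y\*‖ ≤ max{ε_f, 12nKε_c}. Thus ε_f ≥ P²ε_c, and the recursive call is sound. Q.E.D.

It follows that ε_o decreases by a factor of at least Q from each round of the history to the next. Also, a later round of the same level opens with a value at most ε_c/Q. We make five observations about the history.

**(a)** *If a link is live in some round, then in each earlier round it is live or joins two members of one hub with live spokes.*

By (10), its slack γ is at most ε_o/K for the earlier round. Apply (F2) with θ = ε_o/K.

**(b)** *No round is abandoned in Step 1.*

The members of a hub lie in one cell when the call begins. We claim that two members with γ ≤ ε_c for some round are still together at the end of that round. We use downward induction on the level.

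In that round and all earlier rounds of the call, the two members have live spokes, so Step 2 does not separate them. They are not fallen. If one of these rounds is accepted, Proposition 5 with θ = 3ε_c makes them members of one new hub, with slacks at most 3Kε_c ≤ ε_f. Here ε_c belongs to the accepted round and ε_f to its recursive call. By induction that call does not separate them.

By (10), members with live spokes in the next round satisfy the hypothesis of the claim.

**(c)** *For each j ≤ L there is a set X_j of at most 24κw_j n log₂n links that contains every link which, in some round, is live and joins different cells of Π_j. In particular no round is abandoned in Step 4.*

For j = 0 take all links. For j ≥ 1, the ends of such a link were first separated by a split of some Π_{j′} with j′ ≥ j. By (a), the link was live at that time.

A split of Π_{j′} cuts at most 12κw_{j′} live links per node on its smaller side. A node is on the smaller side at most log₂n times for each j′. Summing over j′ gives the bound.

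**(d)** *At most |X_ℓ| + 12w_ℓ n distinct links are ever open in rounds of level ℓ.*

An open link outside X_ℓ lies in a cell of Π_ℓ. It therefore joins members of one hub, and it has a loose end v. There are two possible reasons why v was not added to the group.

- It has fewer than 12w_ℓ live links to members of the hub.
- It is separated from the group. Its cell of Π_ℓ then contains only members without live spokes, of which there are at most w_ℓ.

In both cases v has fewer than 12w_ℓ live links inside its cell of Π_ℓ. Consider the first round of level ℓ in which v is loose and this holds. Since v has no live spoke in that round and cells only split, (a) shows that all later such links at v are among these.

**(e)** *Each node is fallen at (y\*,ε_c) in O(log n) rounds of each level.*

Suppose v is fallen with a fresh offset, and later receives a fresh offset at the same level and in the same step. The links of the later base have γ ≤ ε_c. They belong to the earlier base, by (a) and because cells only split. So the base has shrunk to less than 3/4 of its size, which can happen O(log n) times.

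With an inherited offset, v can be fallen at most once in a call, since by (10) its spoke is never live again in that call. It can be fallen in this way only if it was fallen in the round that made the call. Indeed, otherwise Proposition 5 with θ = 3ε_c for that round gives γ_v ≤ 3K_ℓε_c ≤ K_ℓε_f.

The count therefore grows by O(log n) from one level to the next, and L is constant.

**Proposition 7.** *The call of level 0 reaches ε = 0 within r²n^{o(1)} rounds.*

**Proof.** In a rejected round the limits fail at (y, 2ε_c), and hence at (y\*,ε_c). We count fallen nodes and spoiled links at (y\*,ε_c) over all rounds of level ℓ in the history.

By (e), the total number of fallen nodes is O(n log n). A link is open with γ > ε_c in at most one round of the level, and it has a fallen end in O(log n) rounds. By (c) and (d), the total number of spoiled links is therefore w_ℓ n^{1+o(1)}.

For ℓ < L, each rejection accounts for more than w_ℓ/r fallen nodes or more than w_ℓ²/(r²κ) spoiled links. For ℓ = L it accounts for at least one node or link. So the number a′_ℓ of rejected rounds of level ℓ satisfies

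$$a'_\ell\le r^2n^{1+o(1)}/w_\ell .$$

Let a_ℓ be the number of rounds of level ℓ in the history. No round is abandoned, each accepted round gives exactly r rounds of the next level, and a_L = a′_L. Hence

$$a_0=\sum_{\ell=0}^{L}a'_\ell\,r^{-\ell}\le(L+1)\,r^{2-L}n^{1+o(1)}\le r^2n^{o(1)}.$$

This holds for every initial sequence of rounds that ends with ε > 0. Q.E.D.

**Proof of the Theorem.** By the test in Step 4, every network of level ℓ has w_ℓ n^{1+o(1)} arcs, whether or not its call is sound. Use Propositions 1 and 4 with exponent δ′. Apart from its recursive call, a round of level ℓ then takes w_ℓ n^{1+2δ′+o(1)} operations.

A round of level 0 gives rise to at most r^ℓ rounds of level ℓ, and r^ℓw_ℓ = r^L = O(n). By Proposition 7 the total is

$$n^{2+2\delta'+2/L+o(1)},$$

which is O(n^{2+δ}) for δ′ = δ/8 and L ≥ 8/δ. At termination err(y) = 0 in the full network, so y is optimal for b̂, and also for b.

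To obtain a flow, run the algorithm once more with new costs. The links that are tight for y receive distinct powers of two, and all other links are treated as missing. No cycle of the former links has alternating cost zero, so those of them that are tight in the second solution form a forest.

This forest carries a flow for b̂ for all small ζ, and hence a flow for b. We compute that flow by removing leaves. It uses only links that are tight for y, so it is optimal. The original problem is infeasible exactly when this flow uses a link that was missing from it.

Finally, the algorithm performs polynomially many operations. Its real numbers are formed only by addition, subtraction, and multiplication or division by O(log n)-bit integers. On rational data they therefore have a common denominator of polynomial length, and numerators of polynomial length. Q.E.D.
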